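# Asymptotic optimality and the size of the training sample in cross-validatory predictive selection of log-concave Bayesian models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study model selection by the average log cross-validatory predictive density, with validation sets of size $k$ in an i.i.d. sample of size $n$. This criterion includes Bayesian leave-one-out cross-validation and the geometric intrinsic Bayes factor. The candidates have log-concave priors and bounded, exp-concave log-likelihood ratios, as in logistic regression with bounded true and fitted logits. They may be misspecified, their dimensions may exceed $n$, and the law of the covariates is arbitrary. We show that the selected model, refitted to the whole sample, is asymptotically as good as an oracle under Kullback–Leibler loss. This holds if $k=o(n/\log^2 n)$ and the risks satisfy Li's summability condition with an extra factor $\log^4 n$. If the effective dimension of each model is at most a constant multiple of $n$ times its risk, the logarithms disappear, and $k/n\to0$ is necessary and sufficient for optimality throughout this class. We also treat unbounded log-likelihood ratios under an exponential moment condition, for polynomially many models with risks at least $n^{\delta-1}$ and $k\le n^{1-\delta}$.

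*AMS 2000 subject classifications:* Primary 62F15; secondary 62J12.

*Keywords and phrases:* cross-validation, generalized linear model, high dimension, oracle, predictive density, training sample.

## Contents

1. Introduction
2. Basic results – case with bounded likelihood ratios
3. Case with unbounded likelihood ratios
4. The size of the training sample
5. Concluding remarks

Appendix

References

## 1. Introduction

A statistician who has several Bayesian models for the same data, and believes none of them literally, will want the one that predicts best. A natural procedure is to update each prior on a training sample, evaluate the predictive density of the remaining $k$ observations, and average its logarithm over several training samples. For $k=1$ this is the criterion of Geisser and Eddy [10], now in routine use [22]. For minimal training samples it gives the geometric intrinsic Bayes factor [2]. Intermediate values appear as the cumulative cross-validation score [9] and the conditional marginal likelihood [14]. The basic question is whether the selected model predicts as well as the best candidate.

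Li [13] and Shao [19] answered this question for classical cross-validation of least squares. Chakrabarti and Samanta [7] answered it for the Bayesian criterion in normal linear models with flat priors. They assumed that $k/n\to1$ and that, in every candidate, the estimation error is negligible beside the approximation error. Among the problems they left open are the following three.

* Is the criterion optimal for generalized linear models?
* Is it optimal when the number of parameters is comparable to $n$?
* Which values of $k$ give optimality?

This article answers the three questions for random covariates and Kullback–Leibler loss, for log-concave priors, and under the conditions on the likelihood given in Sections 2 and 3.

We first describe the closest earlier work. Watanabe [23] determined the behavior of Bayesian leave-one-out cross-validation in a fixed, possibly singular, model. Van der Laan, Dudoit and Keleş [21] proved an oracle inequality for likelihood cross-validation of arbitrary bounded density estimators. Their remainder is at least of order $1/k$, which excludes leave-one-out. Their inequality also concerns estimators fitted to $n-k$ observations, and comparison with the full sample needs a further assumption.

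For penalized estimators in generalized linear models with dimension proportional to $n$, Rahnama Rad, Zhou and Maleki [17] showed that leave-one-out has error $O(n^{-1/2})$, under conditions on the design and the curvature. See [16] for recent work on the logistic model, and [18] for posterior distributions in the proportional regime. An error of order $n^{-1/2}$ cannot rank models whose risks are smaller than $n^{-1/2}$. Optimality in the sense of Li requires an error that is small relative to the risk, simultaneously for all candidates. Outside linear models there is no formula for the predictor from which to obtain such a bound.

We now describe the setup. Let $Z_i=(X_i,Y_i)$, $i\ge1$, be i.i.d., and let $f_0(y|x)$ be the true conditional density of the response. Each $\alpha$ in a finite set $\mathcal A_n$ labels a family of densities $f_\theta(y|x)$, $\theta\in\Theta$, and a proper prior $\pi$. The following are assumed throughout.

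* The set $\Theta\subset\mathbb R^{p_n(\alpha)}$ is open and convex, and $\pi$ has a log-concave density. A model consisting of a single density is allowed, with $p_n(\alpha)=0$.
* Each $f_\theta$ has the same support as $f_0$ and is twice continuously differentiable in $\theta$.

The models and the law of $Z_1$ may change with $n$.

Write $[j]=\{1,\ldots,j\}$. For a finite set $S$ of indices, let $\Pi_S$ be the posterior given $Z_i$, $i\in S$. Let $V_1,\ldots,V_r\subset[n]$ be nonrandom validation sets of size $k$. As in [7], we require only that every index belong to the same number of them. The selected model $\hat\alpha_n$ maximizes

$$
\mathrm{CV}(\alpha)=\frac1r\sum_{t=1}^r\log\int\prod_{i\in V_t}f_\theta(Y_i|X_i)\,\Pi_{[n]\setminus V_t}(d\theta). \tag{1.1}
$$

The predictive density based on $S$ is $\hat f_S=\int f_\theta\,\Pi_S(d\theta)$. Its loss at a new case $(X,Y)$ is

$$
L_S(\alpha)=E\left[\log\frac{f_0(Y|X)}{\hat f_S(Y|X)}\;\Big|\;Z_i,\ i\in S\right]. \tag{1.2}
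$$

We write $L_n(\alpha)=L_{[n]}(\alpha)$ and $R_j(\alpha)=EL_{[j]}(\alpha)$, and call $j\mapsto R_j(\alpha)$ the learning curve. The rule is called *asymptotically optimal* if

$$
\frac{L_n(\hat\alpha_n)}{\min_{\alpha\in\mathcal A_n}L_n(\alpha)}\xrightarrow{p}1. \tag{1.3}
$$

Both the selected model and the oracle use all $n$ observations.

In Section 2 we prove (1.3) for bounded exp-concave log-likelihood ratios, under a version of Li's condition on the risks and an upper bound on $k$. No condition is placed on the design or on leverages, and the dimension enters only through a logarithm. Section 3 replaces boundedness by exponential moments, with stronger conditions on the risks and on $k$. Section 4 shows that when effective dimensions are $O(nR_n)$, the condition $k/n\to0$ is necessary as well as sufficient. Section 5 has some concluding remarks, and the proofs are in the Appendix.

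## 2. Basic results – case with bounded likelihood ratios

Put $\ell(\theta,z)=\log\{f_0(y|x)/f_\theta(y|x)\}$ and $\ell_i(\theta)=\ell(\theta,Z_i)$. In this section we assume that there is a constant $\Lambda\ge2$ such that, for all $n$, $\alpha$, $\theta$ and $z$,

$$
|\ell(\theta,z)|\le\log\Lambda \tag{2.1}
$$

and

$$
\nabla^2\ell(\theta,z)\succeq\Lambda^{-1}\,\nabla\ell(\theta,z)\nabla\ell(\theta,z)'. \tag{2.2}
$$

The derivatives are with respect to $\theta$. Condition (2.2), called exp-concavity, says that $f_\theta(y|x)^{1/\Lambda}$ is concave in $\theta$.

**Remark 2.1.** The conditions hold for logit and probit regression if $|x'\theta|\le M$ on $\Theta$ and the true success probabilities stay away from 0 and 1. The constant $\Lambda$ then does not depend on the dimension or on the law of $X$. The prior may be flat, normal or Laplace, restricted to such a convex set, and may include shape constraints. The conditions also hold for mixtures with unknown weights and known components whose ratios to $f_0$ are bounded above and below.

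We measure the size of a model by

$$
d_n(\alpha)=\max_{j\le n+1}E\sum_{i=1}^j\operatorname{Var}_{[j]}(\ell_i),
\qquad
\gamma_n(\alpha)=\log^2\left(e+\frac{d_n(\alpha)}{1+nR_n(\alpha)}\right), \tag{2.3}
$$

where $\operatorname{Var}_S$ is the variance under $\Pi_S$. The sum in (2.3) is the effective number of parameters used in WAIC ([22], [23]). By Lemma 2.1 below,

$$
d_n(\alpha)\le\Lambda\min\{p_n(\alpha),n+1\}. \tag{2.4}
$$

Thus $\gamma_n(\alpha)=O(\log^2n)$ in every dimension. It is bounded if $\min\{p_n(\alpha),n\}=O(nR_n(\alpha))$, in particular if the risk stays away from zero.

Let $M_S=\int\exp(-\sum_{i\in S}\ell_i)\,d\pi$. Since the validation sets are balanced, maximizing (1.1) is the same as minimizing

$$
\Gamma(\alpha)=\frac1n\sum_{i=1}^n\log f_0(Y_i|X_i)-\frac{\mathrm{CV}(\alpha)}k
=\frac1{kr}\sum_{t=1}^r\log\frac{M_{[n]\setminus V_t}}{M_{[n]}}. \tag{2.5}
$$

Adding the validation observations one at a time gives, as in [9],

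$$
E\Gamma(\alpha)=\frac1k\sum_{j=n-k}^{n-1}R_j(\alpha). \tag{2.6}
$$

We therefore have to show that $\Gamma$ and $L_n$ are close to their means, and that the learning curve changes slowly near $n$.

We begin with two auxiliary results. Write $S-i$ for $S\setminus\{i\}$. For a function $G$ of the index set and $A\subset S$, put

$$
\partial_AG(S)=\sum_{B\subset A}(-1)^{|B|}G(S\setminus B).
$$

For distinct $i,l\in S$ define

$$
b_i(S)=\log\frac{M_S}{M_{S-i}},\qquad h_{il}(S)=b_i(S)-b_i(S-l),\qquad h_{ii}(S)=0.
$$

Thus $b_i$ is the log ratio of the leave-one-out predictive density to $f_0$ at $Z_i$. The symmetric matrix $h$ records the effect of one observation on the prediction of another.

From now on $C$ denotes a number of the form $c\Lambda^c$, where $c$ depends at most on the integers $q$ and $s$ under consideration. Its value may change from line to line.

**Lemma 2.1.** *Suppose that (2.1) and (2.2) hold at the points $Z_i$, $i\in S$. Then $\sum_{i\in S}\operatorname{Var}_S(\ell_i)\le\Lambda\min\{p_n(\alpha),|S|\}$,*

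$$
\|h(S)\|_{\mathrm{op}}\le C, \tag{2.7}
$$

*and for every $s\ge1$,*

$$
\sum_{i\in S}\ \sum_{A\subset S-i,\ |A|=s}\left\{(\partial_Ab_i)^2+(\partial_Ae^{b_i})^2\right\}
\le2\Lambda^{3s+4}s!\sum_{i\in S}\operatorname{Var}_S(\ell_i). \tag{2.8}
$$

The left side of (2.8) has of the order of $|S|^{s+1}$ terms, while the right side is at most of order $|S|$. So interactions among many observations are weak, even when single observations are influential. This fact takes the place of the quadratic forms used in [7] and [13].

Some of the ingredients are known. Posterior covariances measure local influence [15], exp-concavity gives average stability for empirical risk minimization [12], and Poincaré inequalities can be iterated [3]. Here we use the fact that the density representing a deletion effect of order $s$ differentiates to one of order $s-1$.

For $2\le j\le n+1$ put

$$
\rho_j=1+jR_{j-1}(\alpha),\qquad \gamma^{(j)}=\log^2\{e+d_n(\alpha)/\rho_j\}.
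$$

**Lemma 2.2.** *Under (2.1) and (2.2), for $2\le j\le n+1$,*

$$
|R_{j-1}(\alpha)-R_{j-2}(\alpha)|\le C\gamma^{(j)}\rho_j/j^2.
$$

The bound is relative to the risk itself, and it does not require the model to be correct. It allows us to pass from the training samples to the full sample. In the next result $\|\cdot\|_q$ is the $L^q$ norm.

**Theorem 2.1.** *Suppose that (2.1) and (2.2) hold. There is $C_0$, depending only on $\Lambda$, such that if $C_0k\gamma_n(\alpha)\le n$, then the following hold for every integer $q\ge2$.*

(a) $\ \|nL_n(\alpha)-nR_n(\alpha)\|_q\le C\{\gamma_n(\alpha)\sqrt{nR_n(\alpha)}+\gamma_n(\alpha)^2\}.$

(b) $\ \|n\Gamma(\alpha)-nE\Gamma(\alpha)\|_q\le C\{\gamma_n(\alpha)\sqrt{nR_n(\alpha)}+\gamma_n(\alpha)^2\}.$

(c) $\ |nE\Gamma(\alpha)-nR_n(\alpha)|\le C\gamma_n(\alpha)\dfrac kn\{1+nR_n(\alpha)\}.$

The bound in (b) depends neither on $k$ nor on the choice of validation sets. In particular it holds for leave-one-out.

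To obtain optimality we assume that, for some positive integer $m$,

$$
\sum_{\alpha\in\mathcal A_n}\left[\frac{\gamma_n(\alpha)^2}{nR_n(\alpha)}\right]^m\to0, \tag{2.9}
$$

and that

$$
\frac kn\max_{\alpha\in\mathcal A_n}\gamma_n(\alpha)\to0. \tag{2.10}
$$

When the $\gamma_n(\alpha)$ are bounded, (2.9) is the condition of Li [13], also used in [7] and [19], and (2.10) says that $k/n\to0$. In general it is enough that $\sum_\alpha[\log^4n/(nR_n(\alpha))]^m\to0$ and $k=o(n/\log^2n)$.

**Theorem 2.2.** *Suppose that (2.1) and (2.2) hold.*

(a) *Under (2.9) and (2.10), $\max_\alpha|\Gamma(\alpha)/L_n(\alpha)-1|\xrightarrow{p}0$, and the rule is asymptotically optimal.*

(b) *For $\epsilon,\delta\in(0,1)$ there is $K=K(\Lambda,\epsilon,\delta)$ such that, if $n\ge2$ and $Kk\log^2n\le n$, then*

$$
E\Big[L_n(\hat\alpha_n)-(1+\epsilon)\min_{\alpha\in\mathcal A_n}L_n(\alpha)\Big]_+\le K|\mathcal A_n|^\delta\,\frac{\log^4n}{n}.
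$$

Part (b) needs no condition on the risks. It therefore also applies when a model of fixed dimension is true.

## 3. Case with unbounded likelihood ratios

Condition (2.1) excludes normal and Poisson responses, and logistic regression with Gaussian covariates. We now assume instead that each model has a finite function $W(\theta,z)\ge0$, convex in $\theta$, such that

$$
|\ell|\le W,\qquad \nabla^2\ell\succeq e^{-W}\nabla\ell\,\nabla\ell', \tag{3.1}
$$

and

$$
\sup_n\ \max_{\alpha\in\mathcal A_n}\ \sup_{\theta\in\Theta}Ee^{tW(\theta,Z_1)}<\infty\quad\text{for every }t>0. \tag{3.2}
$$

**Remark 3.1.** These conditions hold in the following cases, in any dimension.

(i) In logistic regression with true logit $\eta_0(x)$, take $W=|x'\theta|+|\eta_0(x)|$. Then (3.2) holds if $X'\theta$ and $\eta_0(X)$ are uniformly sub-Gaussian. For example, $X$ may be $N(0,\Sigma)$ with $\theta'\Sigma\theta\le M$ on $\Theta$.

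(ii) In normal regression with known unit variance, let $Y=\mu(X)+e$ with $e\sim N(0,1)$ independent of $X$. If $|\mu|\le M$ and $|x'\theta|\le M$, take $W=(2M+2)(|y-\mu(x)|+2M)$.

(iii) In Poisson regression with bounded true and fitted log means, take $W$ to be a constant multiple of $1+y$.

The functions $\eta_0$ and $\mu$ need not be linear.

We further assume that, for some $\delta>0$ and all large $n$,

$$
|\mathcal A_n|\le n^{1/\delta},\qquad \min_{\alpha\in\mathcal A_n}nR_n(\alpha)\ge n^\delta,\qquad k\le n^{1-\delta}. \tag{3.3}
$$

**Theorem 3.1.** *Under (3.1)–(3.3), the rule is asymptotically optimal.*

The proof truncates the likelihood and then follows Section 2. Truncation destroys log-concavity. However, with overwhelming probability the truncated posterior is very close to a log-concave one, and this suffices because Lemma 2.1 concerns only the observed sample.

## 4. The size of the training sample

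We return to the setting of Section 2 and ask how large the validation sets can be. Define

$$
a(c)=\frac1c\log\frac1{1-c}\quad(0<c<1),\qquad a(1)=\infty.
$$

Note that $a(c)>1$.

**Proposition 4.1.** *Suppose that $k/n\to c\in(0,1]$, and let $1<a<a(c)$. There is a sequence of binary regression problems, each with two candidates, which satisfies (2.1), (2.2) and*

$$
\sum_{\alpha\in\mathcal A_n}[nR_n(\alpha)]^{-m}\to0\ \text{ for some }m,\qquad
\max_{\alpha\in\mathcal A_n}\frac{d_n(\alpha)}{nR_n(\alpha)}=O(1), \tag{4.1}
$$

*and in which, for any balanced validation sets,*

$$
L_n(\hat\alpha_n)\big/\min_\alpha L_n(\alpha)\xrightarrow{p}a.
$$

The proof also applies along any subsequence on which $k/n\to c$. Under (4.1) the $\gamma_n(\alpha)$ are bounded. Combining the proposition with Theorem 2.2(a) therefore gives the following.

**Theorem 4.1.** *Let balanced validation sets of size $k=k_n$ be given for each $n$. The rule is asymptotically optimal for every sequence of problems satisfying (2.1), (2.2) and (4.1) if and only if $k/n\to0$.*

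For example, validating on one half or on nine tenths of the data can multiply the loss by factors arbitrarily close to $a(1/2)\approx1.39$ or $a(9/10)\approx2.56$. When $k/n\to1$, the factor can be arbitrarily large.

This agrees with the findings of Shao [19] for least squares. It does not conflict with [7], whose assumptions make the estimation error negligible. A small training sample exaggerates the estimation error, and so does harm when that error is a substantial part of the risk.

## 5. Concluding remarks

For log-concave priors and bounded exp-concave log-likelihood ratios, the cross-validatory predictive approach has the oracle property under (2.9) and (2.10), whatever the dimension and the design. The proof does not use a normal approximation to the posterior, and it does not require the posterior to concentrate. Under (4.1), optimality throughout the class holds exactly when the training samples contain all but a vanishing fraction of the data.

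Our setting differs from the fixed design and improper priors of [7], and our theorems do not contain theirs. Condition (3.2) also leaves out, in general, normal regression with unknown variance or with Gaussian linear predictors. We have not treated priors that are not log-concave, such as spike-and-slab priors, or exponentially many candidates. Finally, we do not know whether the factors $\gamma_n(\alpha)$ can be removed when the effective dimension is much larger than $nR_n(\alpha)$.

## Appendix

We fix a model and drop $\alpha$ from the notation. Expectation under $\Pi_S$ is written $\langle\cdot\rangle_S$, and $|\cdot|$ is the Euclidean norm. We use three published results.

The first is the Brascamp–Lieb inequality [6]; see [4] for convex domains. Let $\mu\propto e^{-V}\pi$, where $\pi$ is log-concave and $V$ is $C^2$ with $\nabla^2V\succ0$. Then, for bounded $C^1$ functions $G$,

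$$
\operatorname{Var}_\mu(G)\le\int\nabla G'(\nabla^2V)^{-1}\nabla G\,d\mu. \tag{6.1}
$$

A smooth log-concave $\pi$ only increases the Hessian of the potential. The general case follows by smoothing $-\log\pi$ on relatively compact convex subsets.

The second is the Efron–Stein inequality ([8], [5]). If $G$ is a function of independent $Z_1,\ldots,Z_j$, and $G_i$ does not depend on $Z_i$, then

$$
\operatorname{Var}(G)\le\sum_iE(G-G_i)^2. \tag{6.2}
$$

The third is the analyticity of symmetric Markov semigroups ([20], Chapter III). If $e^{-\tau\mathcal B}$ is such a semigroup and $1<q<\infty$, then

$$
\|\mathcal Be^{-\tau\mathcal B}G\|_q\le c_q\tau^{-1}\|G\|_q, \tag{6.3}
$$

where $c_q$ depends only on $q$.

*Proof of Lemma 2.1.* Let $J$ be the matrix with rows $\nabla\ell_i'$, $i\in S$, and put $V=\sum_{i\in S}\ell_i+\epsilon|\theta|^2$. By (2.2), $\nabla^2V\succ\Lambda^{-1}J'J$. Hence $J(\nabla^2V)^{-1}J'\preceq\Lambda I$, and this matrix has rank at most $\min\{p_n,|S|\}$. Apply (6.1) and let $\epsilon\to0$. This gives the first assertion. It also gives, for every smooth function $G$ of $(\ell_i)_{i\in S}$,

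$$
\operatorname{Var}_S(G)\le\Lambda\sum_{i\in S}\big\langle(\partial G/\partial\ell_i)^2\big\rangle_S. \tag{6.4}
$$

For $A\subset S$ define

$$
\Psi_A^S=\sum_{B\subset A}(-1)^{|B|}\frac{d\Pi_{S\setminus B}}{d\Pi_S}
=\sum_{B\subset A}(-1)^{|B|}\frac{M_S}{M_{S\setminus B}}\exp\Big(\sum_{i\in B}\ell_i\Big).
$$

Let $u_i=d\Pi_{S-i}/d\Pi_S$, so that $u_i\le\Lambda^2$. We have $\Psi^S_\emptyset=1$, and $\langle\Psi_A^S\rangle_S=0$ for $A\ne\emptyset$. Moreover,

$$
\partial\Psi_A^S/\partial\ell_i=-u_i\Psi^{S-i}_{A-i}\quad(i\in A),
$$

and the derivative is zero for $i\notin A$. We claim that, for all real numbers $a_A$,

$$
\Big\langle\Big(\sum_{|A|=s}a_A\Psi_A^S\Big)^2\Big\rangle_S\le\Lambda^{3s}s!\sum_{|A|=s}a_A^2. \tag{6.5}
$$

This is clear for $s=0$. For $s\ge1$, use (6.4) and $\langle u_i^2G^2\rangle_S=\langle u_iG^2\rangle_{S-i}$. The left side of (6.5) is then at most

$$
\Lambda^3\sum_{i\in S}\Big\langle\Big(\sum_{A\ni i}a_A\Psi_{A-i}^{S-i}\Big)^2\Big\rangle_{S-i}.
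$$

Each $A$ occurs for $s$ values of $i$, so (6.5) follows by induction.

For a bounded function $G(\theta)$ and $A\neq\emptyset$, we have $\partial_A\langle G\rangle_S=\operatorname{Cov}_S(G,\Psi_A^S)$. Taking $a_A=\partial_A\langle G\rangle_S$ in (6.5) and using the Cauchy–Schwarz inequality gives

$$
\sum_{|A|=s}(\partial_A\langle G\rangle_S)^2\le\Lambda^{3s}s!\operatorname{Var}_S(G). \tag{6.6}
$$

Now $e^{b_i}=\langle e^{-\ell_i}\rangle_{S-i}$ and $\operatorname{Var}_{S-i}(e^{-\ell_i})\le\Lambda^4\operatorname{Var}_S(\ell_i)$. So (6.6), applied to $S-i$, bounds the terms of (2.8) involving $e^{b_i}$. For the other terms write

$$
b_i=-\int_0^1\langle\ell_i\rangle_{S-i,t}\,dt,
$$

where the subscript $t$ means that the prior is replaced by the log-concave prior proportional to $e^{-t\ell_i}\pi$. The posterior $\Pi_{S-i,t}$ has density at most $\Lambda^2$ with respect to $\Pi_S$. Hence $\operatorname{Var}_{S-i,t}(\ell_i)\le\Lambda^2\operatorname{Var}_S(\ell_i)$. Jensen's inequality and (6.6) now give (2.8).

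By (6.5) with $s=1$, the matrix $(\operatorname{Cov}_S(u_i,u_l))$ has norm at most $\Lambda^3$. Its off-diagonal entries are

$$
\frac{M_SM_{S-i-l}}{M_{S-i}M_{S-l}}-1=e^{h_{il}}-1.
$$

So the matrix $(e^{h_{il}}-1)$ has norm at most $2\Lambda^3$. It differs from $h$ by a symmetric matrix whose entries are bounded in absolute value by $C(e^{h_{il}}-1)^2$. The absolute row sums of that matrix are at most $C$, which proves (2.7). $\square$

For the next steps fix $2\le j\le n+1$, and write $S=[j]$, $\rho=\rho_j$ and $\gamma=\gamma^{(j)}$. Let $E_i$ denote integration over $Z_i$. Put

$$
\phi(t)=e^t-1-t,\qquad U=\sum_{i\in S}\phi(b_i),\qquad H^2=\sum_{i,l}h_{il}^2.
$$

Since $E_iM_S=M_{S-i}$ and $|b_i|\le\log\Lambda$,

$$
E_i\phi(b_i)=L_{S-i},\qquad EU=\rho-1,\qquad \sum_i\{b_i^2+(e^{b_i}-1)^2\}\le CU. \tag{6.7}
$$

Let $D_i=I-E_i$, $D_A=\prod_{i\in A}D_i$ and $\mathcal N=\sum_iD_i$. Every square integrable $G$ has an orthogonal Hoeffding decomposition $G=\sum_{B\subset S}G_B$, in which $D_iG_B=1_{\{i\in B\}}G_B$. Write $G^{(\nu)}=\sum_{|B|=\nu}G_B$, so that $\mathcal NG^{(\nu)}=\nu G^{(\nu)}$. Define

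$$
w_\nu=\sum_{i\in S}\left\{\|b_i^{(\nu)}\|_2^2+\|(e^{b_i}-1)^{(\nu)}\|_2^2\right\}.
$$

**Lemma 6.1.** *Under (2.1) and (2.2), for every integer $s\ge1$,*

$$
\sum_\nu\nu^sw_\nu\le C\rho\gamma^s. \tag{6.8}
$$

*Proof.* By (6.7), $\sum_\nu w_\nu\le C\rho$. For $A\subset S-i$ we have $D_Ab_i=D_A\partial_Ab_i$, because every other term of $\partial_Ab_i$ is free of some variable indexed by $A$. The same holds for $e^{b_i}$. The operator $D_A$ is an orthogonal projection, and a set of size $\nu$ has at least $\binom{\nu-1}s$ subsets of size $s$ that avoid $i$. So (2.8) gives

$$
\sum_{\nu\ge1}\binom{\nu-1}sw_\nu\le2\Lambda^{3s+4}s!\,d_n. \tag{6.9}
$$

For integers $1\le s\le N$ it follows that $\sum_{\nu>N}w_\nu\le(2\Lambda^7s^2/N)^sd_n$. Choose $s=\lfloor\{N/(2e\Lambda^7)\}^{1/2}\rfloor$. For a suitable $C_1$ of the same form as $C$, we obtain

$$
\sum_{\nu>N}w_\nu\le d_ne^{-\sqrt N/C_1}\qquad(N\ge C_1^2).
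$$

For $N\ge4C_1^2\gamma$ this is at most $\rho e^{-\sqrt N/(2C_1)}$. For smaller $N$ use the bound $C\rho$. Multiplying by $s(N+1)^{s-1}$, with $s$ now as in the statement, and summing over $N\ge0$ proves (6.8). $\square$

For a random vector $g=g(Z_1,\ldots,Z_j)$, let $g^{[l]}$ be its value when $Z_l$ is replaced by an independent copy. Let $E'$ integrate over the copies, and put

$$
Q(g)=\sum_lE'|g-g^{[l]}|^2,\qquad\text{so that}\qquad EQ(g)=2\sum_\nu\nu\,E|g^{(\nu)}|^2.
$$

*Proof of Lemma 2.2.* Fix $i\ne l$, and put $T=S\setminus\{i,l\}$,

$$
v_i=\frac{M_{T\cup\{i\}}}{M_T}=e^{b_i-h_{il}},\qquad
v_l=\frac{M_{T\cup\{l\}}}{M_T}=e^{b_l-h_{il}},\qquad
\sigma=\frac{M_S}{M_T}-v_iv_l=v_iv_l(e^{h_{il}}-1).
$$

Here $v_i$ is free of $Z_l$, $v_l$ is free of $Z_i$, and $E_i\sigma=E_l\sigma=0$. Also $E_lv_l=E_l(v_le^{h_{il}})=1$, which gives

$$
e^{h_{il}}-1=E'\big[v_l^{[l]}\big(e^{h_{il}}-e^{h_{il}^{[l]}}\big)\big].
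$$

Since $h_{il}-h_{il}^{[l]}=b_i-b_i^{[l]}$, we get $h_{il}^2\le CE'(b_i-b_i^{[l]})^2$. With $b=(b_i)$, this and (6.8) yield

$$
H^2\le CQ(b),\qquad EH^2\le C\rho\gamma. \tag{6.10}
$$

Next, $E_i\sigma=E_l\sigma=0$ implies

$$
E(e^{h_{il}}-1)=E\frac{\sigma}{v_iv_l}
=E\big[\sigma(v_i^{-1}-1)(v_l^{-1}-1)\big]
=E\big[(e^{h_{il}}-1)(v_i-1)(v_l-1)\big].
$$

Expanding in $h_{il}$ gives

$$
\big|Eh_{il}-E[h_{il}(e^{b_i}-1)(e^{b_l}-1)]\big|\le CEh_{il}^2.
$$

Now $Eh_{il}=R_{j-2}-R_{j-1}$. Sum over $i\ne l$ and use (2.7), (6.7) and (6.10). The result is

$$
j(j-1)|R_{j-1}-R_{j-2}|\le C(EU+EH^2)\le C\rho\gamma.\qquad\square
$$

We need two general inequalities. The first is a variant of the moment inequalities in [5], and we include its short proof.

**Lemma 6.2.** *Let $G$ and $G_i$ be bounded and as in (6.2), and let $v^2=\sum_i(G-G_i)^2$. If $q\ge2$ is a power of 2, then $\|G-EG\|_q\le c_q\|v\|_q$.*

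*Proof.* We may assume $EG=0$. The case $q=2$ is (6.2). For $q\ge4$, apply (6.2) to $|G|^{q/2}$ and $|G_i|^{q/2}$. Since $|G_i|\le|G|+v$, Hölder's inequality gives

$$
\|G\|_q^q\le\|G\|_{q/2}^q+\frac{q^2}4\|v\|_q^2\,(\|G\|_q+\|v\|_q)^{q-2}.
$$

By induction, $t=\|G\|_q/\|v\|_q$ satisfies $t^q\le c_{q/2}^q+q^2(1+t)^{q-2}/4$. Hence $t$ is bounded in terms of $q$. $\square$

The second turns the $L^2$ information in (6.8) into bounds on higher moments.

**Lemma 6.3.** *Let $(T_\tau)$ be a semigroup of linear operators. Let $\Phi$ map random vectors to nonnegative random variables, with $\Phi(g+g')\le\Phi(g)+\Phi(g')$ and $\Phi(tg)=|t|\Phi(g)$. Let $q\ge2$ be an integer, $a>0$ and $\gamma\ge1$. Suppose that, for $0<\tau\le1$,*

$$
\|\Phi(T_\tau g)\|_{2q}\le a/\tau,\qquad \|\Phi((I-T_\tau)^{2q}g)\|_2\le a\gamma(\tau\gamma)^{2q}. \tag{6.11}
$$

*Then $\|\Phi(g)\|_q\le c_qa\gamma$.*

*Proof.* Given $x\ge1$, take $\tau=(2q\gamma x^{1/4})^{-1}$ and write

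$$
g=(I-T_\tau)^{2q}g-\sum_{l=1}^{2q}(-1)^l\binom{2q}lT_{l\tau}g.
$$

Under $\Phi$, the first term has $L^2$ norm at most $a\gamma x^{-q/2}$, and the sum has $L^{2q}$ norm at most $c_qa\gamma x^{1/4}$. Therefore

$$
P\{\Phi(g)>2a\gamma x\}\le x^{-q-2}+c_qx^{-3q/2}.
$$

Multiply by $qx^{q-1}$ and integrate over $x\ge1$. $\square$

When $j=n$, let $E_V=\prod_{i\in V}E_i$ and

$$
\mathcal B=\frac n{kr}\sum_{t=1}^r(I-E_{V_t}).
$$

The semigroup $e^{-\tau\mathcal B}$ is symmetric and Markov. Each index lies in $kr/n$ validation sets, so $\mathcal B$ multiplies a Hoeffding component $G_B$ by a number in $[0,|B|]$.

**Lemma 6.4.** *Under (2.1) and (2.2), for $2\le j\le n$ and every integer $q\ge2$,*

$$
j\|L_{[j]}-R_j\|_q\le C(\gamma\sqrt\rho+\gamma^2).
$$

*For $j=n$, the same bound holds for $\|\mathcal B\log M_{[n]}\|_q$.*

*Proof.* We may take $q$ to be a power of 2. Put $a^2=1+\|U\|_q$, which is finite and at least $\rho$. By (6.7), the vectors $b$ and $(\phi(b_i))$ have Euclidean lengths with $L^{2q}$ norm at most $Ca$. We apply Lemma 6.3 three times, with $Ca$ in place of $a$, and then bound $a$. In the first two applications $T_\tau=e^{-\tau\mathcal N}$. This operator resamples each observation independently with probability $\epsilon=1-e^{-\tau}$.

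*Step 1.* Take $\Phi=Q^{1/2}$ and $g=b$. Let $\bar T_\tau$ resample only the observations other than $Z_l$. Then

$$
T_\tau g-(T_\tau g)^{[l]}=e^{-\tau}\bar T_\tau(g-g^{[l]}),
$$

and $e^{-\tau}\bar T_\tau\le T_\tau$ on nonnegative functions. Jensen's inequality gives $Q(T_\tau g)\le T_\tau Q(g)$. The usual semigroup interpolation [1] then yields

$$
T_\tau|g|^2-|T_\tau g|^2=\int_0^\tau T_tQ(T_{\tau-t}g)\,dt\ge\tau Q(T_\tau g).
$$

This gives the first bound in (6.11). For the second, (6.8) gives

$$
EQ((I-T_\tau)^{2q}b)\le2\tau^{4q}\sum_\nu\nu^{4q+1}w_\nu\le C\rho\gamma(\tau\gamma)^{4q}. \tag{6.12}
$$

By Lemma 6.3 and (6.10),

$$
\|H\|_q\le Ca\gamma. \tag{6.13}
$$

*Step 2.* Take $\Phi(g)=|\sum_iD_ig_i|$ and $g_i=\phi(b_i)$. Let $\xi_i$ indicate that $Z_i$ is resampled, and let $Z^\xi$ be the resulting sample. Then $E[\xi_ig_i(Z^\xi)|Z]=\epsilon T_\tau E_ig_i$, and so

$$
\sum_iD_iT_\tau g_i=E\Big[\sum_i(1-\xi_i/\epsilon)\,g_i(Z^\xi)\,\Big|\,Z\Big].
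$$

A representation of this kind is used on the discrete cube in [11]. The sample $Z^\xi$ has the law of $Z$ and is independent of $\xi$. The variables $1-\xi_i/\epsilon$ are independent, centered and bounded by $1/\epsilon\le2/\tau$. Jensen's inequality, followed by Hoeffding's inequality given $Z^\xi$, proves the first bound in (6.11).

The component of $\sum_iD_ig_i$ indexed by $B$ is $\sum_{i\in B}(g_i)_B$. Hence, for any $g$,

$$
\Big\|\Big(\sum_iD_ig_i\Big)^{(\nu)}\Big\|_2^2\le\nu\sum_i\|g_i^{(\nu)}\|_2^2. \tag{6.14}
$$

For the present $g$ the right side is at most $2\nu w_\nu$, so the second bound in (6.11) follows as in (6.12). Put $\bar L=\sum_{i\in S}L_{S-i}$. By (6.7), $\sum_iD_i\phi(b_i)=U-\bar L$. Thus

$$
\|U-\bar L\|_q\le Ca\gamma. \tag{6.15}
$$

*Step 3.* Let $j=n$. Take $T_\tau=e^{-\tau\mathcal B}$, $\Phi(g)=|\mathcal Bg|$ and $g=\log M_S-E\log M_S$. Lemma 6.2, with $G_i=\log M_{S-i}$, gives $\|g\|_{2q}\le Ca$. The first bound in (6.11) now follows from (6.3).

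Since $\mathcal Ng=\sum_iD_ib_i$, inequality (6.14) gives

$$
\|\mathcal B(I-T_\tau)^{2q}g\|_2^2\le\tau^{4q}\|\mathcal N^{2q+1}g\|_2^2\le\tau^{4q}\sum_\nu\nu^{4q+1}w_\nu.
$$

This yields the second bound. Therefore

$$
\|\mathcal B\log M_{[n]}\|_q\le Ca\gamma. \tag{6.16}
$$

*Step 4.* Let $U_l$ be $U$ computed from $S-l$. Since $b_i(S-l)=b_i-h_{il}$,

$$
\Big|U-U_l-\phi(b_l)-\sum_i(e^{b_i}-1)h_{il}\Big|\le C\sum_ih_{il}^2.
$$

By (2.7) and (6.7),

$$
\sum_l(U-U_l)^2\le C(U+H^2). \tag{6.17}
$$

Lemma 6.2 and (6.13) give $\|U-EU\|_q\le Ca\gamma$. Hence $a^2\le\rho+Ca\gamma$, and so $a\le\sqrt\rho+C\gamma$. With (6.16), this proves the second assertion. With (6.15), it gives

$$
\|\bar L-(\rho-1)\|_q\le C(\gamma\sqrt\rho+\gamma^2). \tag{6.18}
$$

*Step 5.* Let $S^+=[j+1]$. Then

$$
L_S=E_{j+1}\phi(b_{j+1}(S^+)),\qquad L_{S-i}=E_{j+1}\phi(b_{j+1}(S^+-i)).
$$

The function $\sqrt\phi$ is $C$-Lipschitz on $[-\log\Lambda,\log\Lambda]$. By Minkowski's inequality and (2.7),

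$$
\Big(\sqrt{jL_S}-\sqrt{\bar L}\Big)^2\le CE_{j+1}\sum_{i\in S}h_{i,j+1}(S^+)^2\le C. \tag{6.19}
$$

So $|jL_S-\bar L|\le C(1+\sqrt{\bar L})$, and (6.18) also holds with $jL_S$ in place of $\bar L$. Centering at the mean at most doubles the norm. $\square$

*Proof of Theorem 2.1.* Now write $\rho=1+nR_n$ and $\gamma=\gamma_n$, and take $C_0\ge4$. We claim that, if $C_0$ is large enough,

$$
\rho/2\le\rho_j\le3\rho\quad\text{and hence}\quad\gamma^{(j)}\le4\gamma\qquad(n-k\le j\le n+1). \tag{6.20}
$$

We have $\rho\le\rho_{n+1}\le2\rho$. Whenever (6.20) holds at $j$, Lemma 2.2 gives

$$
|\rho_j-\rho_{j-1}|\le R_{j-1}+(j-1)|R_{j-1}-R_{j-2}|\le C\gamma\rho/n.
$$

The total change over $k+1$ such steps is at most $2C\rho/C_0$. This is at most $\rho/2$ if $C_0\ge4C$, so (6.20) follows by downward induction.

Lemma 2.2 now gives $|R_j-R_n|\le Ck\gamma\rho/n^2$ for $n-k\le j\le n$. With (2.6), this proves (c). Part (a) follows from Lemma 6.4 and (6.20).

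For (b), let $S_{t,j}$ be the set of size $j$ obtained by adding to $[n]\setminus V_t$ the $j-n+k$ smallest elements of $V_t$. Then

$$
E_{V_t}\big(\log M_{S_{t,j+1}}-\log M_{S_{t,j}}\big)=-E_{V_t}L_{S_{t,j}}.
$$

Summing over $j$ and using (2.5), we obtain

$$
n\Gamma=-\mathcal B\log M_{[n]}+\frac n{kr}\sum_{t=1}^r\sum_{j=n-k}^{n-1}E_{V_t}L_{S_{t,j}}.
$$

Conditional expectation is a contraction on $L^q$. Hence, by (2.6),

$$
\|n\Gamma-nE\Gamma\|_q\le\|\mathcal B\log M_{[n]}\|_q+n\max_{n-k\le j<n}\|L_{[j]}-R_j\|_q.
$$

Lemma 6.4 and (6.20) complete the proof. $\square$

*Proof of Theorem 2.2.* Use Theorem 2.1 with $q=2m$, Markov's inequality and a union bound. By (2.9) and (2.10), both $L_n(\alpha)/R_n(\alpha)$ and $\Gamma(\alpha)/R_n(\alpha)$ tend to 1 in probability, uniformly in $\alpha$. Since $\hat\alpha_n$ minimizes $\Gamma$, part (a) follows.

For (b), recall that $\gamma_n\le C\log^2n$, and put

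$$
\xi=\max_\alpha\frac{n|L_n-R_n|+n|\Gamma-E\Gamma|}{\gamma_n\sqrt{nR_n}+\gamma_n^2}.
$$

Theorem 2.1 with $q\ge2/\delta$ gives $E\xi^2\le C|\mathcal A_n|^\delta$. Fix $0<\eta\le1/4$, and use $\xi\gamma_n\sqrt{nR_n}\le\eta nR_n+\xi^2\gamma_n^2/\eta$ together with Theorem 2.1(c). If $K$ is large enough, then for all $\alpha$,

$$
\max\{|L_n-R_n|,|\Gamma-R_n|\}\le2\eta R_n+\zeta,\qquad \zeta=\frac{C(1+\xi^2)\log^4n}{\eta n}.
$$

Since $\hat\alpha_n$ minimizes $\Gamma$, it follows that

$$
L_n(\hat\alpha_n)\le\Big(\frac{1+2\eta}{1-2\eta}\Big)^2\min_\alpha L_n(\alpha)+C\zeta.
$$

Choose $\eta$ so that the leading factor is at most $1+\epsilon$. $\square$

*Proof of Theorem 3.1.* Call a quantity *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in the model, in $\theta$ and in sample sizes $j\le n+1$. Fix a small $\epsilon>0$, to be chosen at the end, and put $\Lambda=2n^\epsilon$.

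Let $\bar g_\theta(z)$ equal $e^{-\ell(\theta,z)}$ if $W(\theta,z)<\epsilon\log n$, and 1 otherwise. By (3.1) and (3.2), $E\bar g_\theta(Z_1)-1$ is negligible. Define a truncated model by

$$
e^{-\tilde\ell(\theta,z)}=\bar g_\theta(z)/E\bar g_\theta(Z_1),
$$

and mark quantities computed from $\tilde\ell$ with a tilde. For large $n$, $\tilde\ell$ satisfies (2.1) and $|\tilde\ell|\le W+1$. Also $E_i\tilde M_S=\tilde M_{S-i}$.

*Step 1: comparison of the two models.* For $S=[j]$, let $\Theta_S$ be the open convex set on which $W(\theta,Z_i)<\epsilon\log n$ for all $i\in S$. With $W_i=W(\theta,Z_i)$, Bayes' formula and Jensen's inequality give

$$
\Pi_S(W_i\ge\epsilon\log n)\le\big\langle e^{W_i}1_{\{W_i\ge\epsilon\log n\}}\big\rangle_{S-i}\big\langle e^{W_i}\big\rangle_{S-i}.
$$

Integrate first over $Z_i$, using the Cauchy–Schwarz inequality and (3.2). This shows that $E\Pi_S(\Theta_S^c)$ is negligible. The same argument applies to $E\tilde\Pi_S(\Theta_S^c)$.

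For $T\subset S$, put $M_T^\circ=\int_{\Theta_S}\exp(-\sum_{i\in T}\ell_i)\,d\pi$. Then $M_S^\circ=M_S\Pi_S(\Theta_S)$. Also, $M_T^\circ$ equals $\tilde M_T\tilde\Pi_T(\Theta_S)$ up to a negligible relative error, and

$$
\tilde\Pi_T(\Theta_S^c)\le\Lambda^{2|S\setminus T|}\,\tilde\Pi_S(\Theta_S^c).
$$

Hence, for fixed $s$ and $A$, outside an event of negligible probability,

$$
|\log M_S-\log M_S^\circ|+\max_{|S\setminus T|\le s+1}|\log\tilde M_T-\log M_T^\circ|\le n^{-A}. \tag{6.21}
$$

Since $|b_i|\le\log\langle e^{W_i}\rangle_{S-i}$, telescoping shows that $\|\log M_S\|_2=O(n)$. The same holds for $\log\tilde M_S$. Thus $E|\log M_S-\log\tilde M_S|$ is negligible. By (2.5) and the identity $L_n=E_{n+1}\log(M_{[n]}/M_{[n+1]})$, so are $E|\Gamma-\tilde\Gamma|$ and $E|L_n-\tilde L_n|$.

*Step 2: the basic bounds for the truncated model.* The original model, restricted to $\Theta_S$, has a log-concave prior and satisfies (2.1) and (2.2) at the sample points. So Lemma 2.1 applies to the quantities computed from the $M_T^\circ$. By (6.21), the truncated model satisfies (2.7) outside an event of negligible probability. For each fixed $s$, outside such an event, it also has the left side of (2.8) bounded by $O(\Lambda^{3s+5}n)$.

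On the exceptional event that left side is bounded by a power of $n$. The argument for (6.9) therefore gives $\sum_\nu\nu^s\tilde w_\nu=O(\Lambda^{cs}n)$ for each fixed $s\ge1$, with an absolute constant $c$. Take $t=\lceil1/\epsilon\rceil$, so that $n^{1/t}\le\Lambda$. By Hölder's inequality,

$$
\sum_\nu\nu^s\tilde w_\nu\le\Big(\sum_\nu\tilde w_\nu\Big)^{1-1/t}\Big(\sum_\nu\nu^{st}\tilde w_\nu\Big)^{1/t}=O(\Lambda^{c's}\tilde\rho_j),
$$

where $c'$ is absolute. This is (6.8) with $\gamma=1$.

*Step 3: conclusion.* The proofs of Lemma 2.2, Lemma 6.4 and Theorem 2.1 use the model only through (2.1), the identity $E_iM_S=M_{S-i}$, (6.8) and (2.7). The bound (2.7) enters in the last display of the proof of Lemma 2.2, in (6.17), and in (6.19). In each place it bounds a variable that is always at most a fixed power of $n$, and only a fixed moment of that variable is needed. The exceptional events thus add only negligible terms.

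It follows that Theorem 2.1 holds for the truncated model with $\gamma_n=1$. Its constants, including $C_0$, are $O(n^{c_q\epsilon})$, where $c_q$ does not depend on $\epsilon$.

Choose $q$ with $q\delta/4>1/\delta$, and then $\epsilon$ with $c_q\epsilon<\delta/4$. By (3.3) and Step 1, uniformly in $\alpha$,

$$
\|\tilde L_n/\tilde R_n-1\|_q+\|\tilde\Gamma/\tilde R_n-1\|_q=O(n^{-\delta/4}).
$$

A union bound and Step 1 show that $L_n/R_n$ and $\Gamma/R_n$ tend to 1 in probability, uniformly in $\alpha$. This proves (1.3). $\square$

*Proof of Proposition 4.1.* Let $X$ be uniform on $p=\lfloor\sqrt n\rfloor$ cells, and let $Y$ be an independent fair coin toss. In model 1 the success probability in cell $x$ is $\theta_x$, with the uniform prior on $(1/4,3/4)^p$. Model 2 consists of a single success probability, common to all cells, chosen so that its Kullback–Leibler loss is $\kappa=ap/(2n)$. For large $n$, both satisfy (2.1) and (2.2) with $\Lambda=2$.

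Let $g(\nu)$ be the risk of model 1 in a cell containing $\nu$ observations, and let $t$ be the number of successes in that cell. The posterior is a beta distribution truncated to $(1/4,3/4)$. Outside an event of probability $O(e^{-c_1\nu})$, its mean is $\hat\theta=(t+1)/(\nu+2)+O(e^{-c_1\nu})$, for some $c_1>0$. The loss is $2(\hat\theta-1/2)^2+O((\hat\theta-1/2)^4)$. Hence $(\nu+1)g(\nu)\to1/2$.

We have $R_j(1)=Eg(\nu)$ with $\nu\sim\mathrm{Bin}(j,1/p)$, and

$$
E\frac1{\nu+1}=\frac p{j+1}\big\{1-(1-1/p)^{j+1}\big\}.
$$

Consequently $R_j(1)\le Cp/(j+1)$ for all $j$. Also, for each fixed $\epsilon>0$, $R_j(1)\sim p/(2j)$ uniformly in $\epsilon n\le j\le n$. With (2.4), this proves (4.1). With (2.6), it gives

$$
\liminf_n\frac{E\Gamma(1)}{p/(2n)}\ge a(c)>a.
$$

By (6.2) and (6.7), $\operatorname{Var}(\log M_{[j]})\le CjR_{j-1}(1)\le Cp$ in model 1. By (2.5), the standard deviation of $\Gamma(1)$ is therefore $O(\sqrt p/k)=o(p/n)$.

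In model 2, $\Gamma(2)$ is an average of $n$ i.i.d. variables with mean $\kappa$ and variance $O(\kappa)$. Since $n\kappa\to\infty$, we have $\Gamma(2)/\kappa\xrightarrow{p}1$. So model 2 is selected with probability tending to one.

Finally, $L_n(2)=\kappa$, while $L_n(1)/\{p/(2n)\}\xrightarrow{p}1$ by Lemma 6.4. The ratio of the losses tends to $a$. $\square$
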